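# FedExP Revisited: One Short Convergence Proof via Shifted Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** `FedExP` is a variant of Federated Averaging (`FedAvg`) in which the server takes a longer step when the client updates disagree. Jhunjhunwala, Wang and Joshi (2023) proved its convergence for convex and for non-convex objectives by two separate arguments, each with its own client drift lemma. In this work, we derive both theorems from one three-line descent estimate. In both settings, the inner product that measures the progress of a round contains the mean square of suitably *shifted* local gradients. This single term pays for both client drift and server extrapolation. The proof uses only the quadratic upper bound for smooth functions, convexity where it is assumed, and the Cauchy–Schwarz inequality. It gives both theorems under their original assumptions, with smaller constants and a wider range of client step sizes.

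## 1 Introduction

In Federated Learning (FL), a server trains a model on data held by many clients. The standard method is `FedAvg` (McMahan et al., 2017), where clients take several gradient steps and the server averages their updates. `FedExP` (Jhunjhunwala et al., 2023) multiplies this average by an adaptive server step size, modeled on the extrapolated projection method of Pierra (1984). Its main guarantees are two convergence theorems, one for convex and one for non-convex objectives.

**Two Sources of Error.** A proof of these theorems has to control *client drift*, which arises because gradients are evaluated away from the global model. It also has to control the second-order error of a server step whose size may be very large. The original convex proof bounds the local gradients in terms of the drift and the suboptimality. It then bounds the drift in terms of the local gradients, solves the resulting inequality, and substitutes both bounds into a distance recursion. The non-convex proof starts again with different estimates and imports a drift bound from Wang et al. (2020).

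This leads us to ask: *can one cancellation remove both errors, in both settings?*

**Our Contributions.** We show that it can.

- We reduce both theorems to one short lemma. Its hypothesis follows by completing a square in the convex case and by expanding a square in the non-convex case.
- We never bound the drift or the local gradients in terms of the suboptimality or the global gradient norm. This eliminates Lemmas 5–7 of Jhunjhunwala et al. (2023), along with the imported drift bound.
- We obtain both theorems at full strength. The admissible client step size grows by a factor of $2.4$, and every constant shrinks by a factor of at least $4$.

**Related Work.** From Jhunjhunwala et al. (2023) we keep the step size property (4) below and the weighting of rounds by their server step sizes. The closest earlier idea is in the convex analysis of random reshuffling by Mishchenko et al. (2020), where a Bregman divergence between the optimum and the inner iterates absorbs the deviation of those iterates. Our convex case adapts this idea. It combines the perturbed convexity inequality of Karimireddy et al. (2020) with a classical inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5), and we prove the combination directly. A related three-point decomposition is used for constant server step sizes by Malinovsky et al. (2022). In the non-convex case, expanding an inner product into three squares is standard (Wang et al., 2020), and our shifted gradient has the form of the variance-reduced direction of Johnson & Zhang (2013). What we add is that the shift gives the two cases the same form, in which one term also absorbs the extrapolation error.

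Later work has extended or modified the algorithm. Takakura et al. (2025b) generalize the convex theorem to mirror descent under the original step size condition. Takakura et al. (2025a) give a differentially private version of the non-convex theorem for Lipschitz objectives. Li et al. (2024) and Geetika et al. (2024) use proximal steps and line search at the clients, respectively, and their main guarantees assume interpolation. We know of no earlier proof that obtains both `FedExP` theorems from one estimate.

## 2 Problem Formulation and Preliminaries

There are $M$ clients with differentiable objectives $F_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\frac1M\sum_{i=1}^M F_i$, where $F^*=\inf F>-\infty$. A function $f$ is *$L$-smooth* if its gradient is $L$-Lipschitz, with $L>0$. Integrating the gradient along a segment then gives

$$
f(\mathbf v)\le f(\mathbf u)+\langle\nabla f(\mathbf u),\mathbf v-\mathbf u\rangle+\tfrac L2\|\mathbf v-\mathbf u\|^2 . \tag{1}
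$$

**FedExP.** As in the original theorems, all clients participate in every round and use full-batch gradients. In round $t$, client $i$ starts from $\mathbf w_i^{(t,0)}=\mathbf w^{(t)}$ and takes $\tau\ge1$ steps of size $\eta_l>0$:

$$
\text{Client Update:}\qquad \mathbf w_i^{(t,k+1)}=\mathbf w_i^{(t,k)}-\eta_l\nabla F_i(\mathbf w_i^{(t,k)}),\qquad \Delta_i^{(t)}=\mathbf w^{(t)}-\mathbf w_i^{(t,\tau)} . \tag{2}
$$

With $\bar\Delta^{(t)}=\frac1M\sum_i\Delta_i^{(t)}$ and a parameter $\epsilon\ge0$, the server computes

$$
\text{Server Update:}\qquad \mathbf w^{(t+1)}=\mathbf w^{(t)}-\eta_g^{(t)}\bar\Delta^{(t)},\qquad
\eta_g^{(t)}=\max\Bigg\{1,\ \frac{\sum_i\|\Delta_i^{(t)}\|^2}{2M\big(\|\bar\Delta^{(t)}\|^2+\epsilon\big)}\Bigg\}. \tag{3}
$$

If the denominator vanishes, we take $\eta_g^{(t)}=1$. For $T\ge1$ we write $S_T=\sum_{t=0}^{T-1}\eta_g^{(t)}$.

**Server Step Size.** Apart from positivity, the only property of $\eta_g^{(t)}$ that we use is

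$$
\eta_g^{(t)}\|\bar\Delta^{(t)}\|^2\le\frac1M\sum_{i=1}^M\|\Delta_i^{(t)}\|^2 . \tag{4}
$$

The first entry of the maximum in (3) satisfies this by Cauchy–Schwarz, and the second satisfies it by definition.

## 3 Proposed Approach: Shifted Gradients

### 3.1 Motivation for Shifting

Fix a round $t$. Let $\mathbb E$ denote the plain average over the $M\tau$ pairs $(i,k)$ with $1\le i\le M$ and $0\le k\le\tau-1$, and abbreviate

$$
\mathbf w=\mathbf w^{(t)},\qquad \mathbf x=\mathbf w_i^{(t,k)},\qquad \mathbf g=\nabla F_i(\mathbf x).
$$

In this notation, $\bar\Delta^{(t)}=\eta_l\tau\,\mathbb E\mathbf g$.

The drift $\mathbf w-\mathbf x$ and the update $\Delta_i^{(t)}$ are both $\eta_l$ times a sum of local gradients. Both sources of error are therefore at most a small multiple of $\mathbb E\|\mathbf g\|^2$. For any vectors $\mathbf s_1,\dots,\mathbf s_M$, which we call *shifts*,

$$
\mathbb E\|\mathbf g\|^2\le2\,\mathbb E\|\mathbf g-\mathbf s_i\|^2+2\,\mathbb E\|\mathbf s_i\|^2 . \tag{5}
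$$

If the progress of the round contains the term $\mathbb E\|\mathbf g-\mathbf s_i\|^2$, then that term cancels and never has to be estimated. Only the size of the shifts remains.

### 3.2 One Lemma for Both Settings

The following lemma makes this precise. The lemma and both theorems are proved in full in Appendix A.

**Lemma 1.** *Let $\Phi:\mathbb R^d\to[0,\infty)$ be $L$-smooth and let $\eta_l\le\frac{2}{5\tau L}$. Suppose that in each round $t$ there are a number $e^{(t)}$ and shifts with $\mathbb E\|\mathbf s_i\|^2\le\sigma^2$ such that*

$$
2\langle\nabla\Phi(\mathbf w),\mathbb E\mathbf g\rangle\ \ge\ e^{(t)}+\mathbb E\|\mathbf g-\mathbf s_i\|^2-L^2\,\mathbb E\|\mathbf x-\mathbf w\|^2 . \tag{6}
$$

*Then*

$$
\frac1{S_T}\sum_{t=0}^{T-1}\eta_g^{(t)}e^{(t)}\le\frac{2\Phi(\mathbf w^{(0)})}{\eta_l\tau S_T}+\eta_l^2\tau(\tau-1)L^2\sigma^2+2\eta_l\tau L\sigma^2 . \tag{7}
$$

## 4 Convergence Analysis

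The three assumptions below are those of Jhunjhunwala et al. (2023).

**Assumption 1** (Smoothness). *Every $F_i$ is $L$-smooth.*

**Assumption 2** (Heterogeneity at the optimum). *$F$ has a minimizer $\mathbf w^*$, and $\frac1M\sum_i\|\nabla F_i(\mathbf w^*)\|^2\le\sigma_*^2$.*

**Theorem 1** (Convex objectives). *Let every $F_i$ be convex, let Assumptions 1 and 2 hold, and let $\eta_l\le\frac2{5\tau L}$. Then the weighted average $\bar{\mathbf w}^{(T)}=\frac1{S_T}\sum_{t=0}^{T-1}\eta_g^{(t)}\mathbf w^{(t)}$ of the iterates (2)–(3) satisfies*

$$
F(\bar{\mathbf w}^{(T)})-F^*\le
\underbrace{\frac{\|\mathbf w^{(0)}-\mathbf w^*\|^2}{2\eta_l\tau S_T}}_{T_1}
+\underbrace{\tfrac12\eta_l^2\tau(\tau-1)L\sigma_*^2}_{T_2}
+\underbrace{\eta_l\tau\sigma_*^2}_{T_3}.
$$

Without convexity, heterogeneity is measured at every point.

**Assumption 3** (Uniform heterogeneity). *For all $\mathbf u\in\mathbb R^d$, $\frac1M\sum_i\|\nabla F_i(\mathbf u)-\nabla F(\mathbf u)\|^2\le\sigma_g^2$.*

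**Theorem 2** (Non-convex objectives). *Let Assumptions 1 and 3 hold, and let $\eta_l\le\frac2{5\tau L}$. Then the iterates (2)–(3) satisfy*

$$
\min_{0\le t\le T-1}\|\nabla F(\mathbf w^{(t)})\|^2\le
\underbrace{\frac{2\,(F(\mathbf w^{(0)})-F^*)}{\eta_l\tau S_T}}_{T_1}
+\underbrace{\eta_l^2\tau(\tau-1)L^2\sigma_g^2}_{T_2}
+\underbrace{2\eta_l\tau L\sigma_g^2}_{T_3}.
$$

**Discussion.** The terms $T_1$, $T_2$ and $T_3$ are the initialization, drift and heterogeneity terms of the original Theorems 1 and 2, with the same dependence on every parameter. The table compares our constants with those in Appendices C.2 and C.3 of Jhunjhunwala et al. (2023).

| | Original proofs | This work |
|---|---|---|
| Largest allowed $\eta_l\tau L$ | $1/6$ | $2/5$ |
| Constants in $T_1,T_2,T_3$, convex | $3,\ 36,\ 9$ | $1/2,\ 1/2,\ 1$ |
| Constants in $T_1,T_2,T_3$, non-convex | $8,\ 40,\ 24$ | $2,\ 1,\ 2$ |

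## 5 Further Insights into the Bounds

**Other server step sizes.** Both theorems hold, with the same proof, for any positive step sizes that satisfy (4). This includes Pierra's full extrapolation ratio $\sum_i\|\Delta_i^{(t)}\|^2/(M\|\bar\Delta^{(t)}\|^2)$ whenever it is defined.

**The term $T_3$ in Theorem 2 cannot be removed.** Take $d=\tau=1$, $\epsilon=0$ and two clients with $F_{1,2}(w)=\frac L2w^2\pm\sigma_gw$, where $\sigma_g>0$. Put $a=\eta_lL\le2/5$ and start at a point with $L^2w^2=a\sigma_g^2/(4-a)$. Then (3) gives

$$
\eta_g=\frac{L^2w^2+\sigma_g^2}{2L^2w^2}=\frac2a,
$$

so the next iterate is $w-\eta_g aw=-w$. Hence $|F'(w^{(t)})|^2\ge a\sigma_g^2/4$ in every round, while the bound in Theorem 2 tends to $T_3=2a\sigma_g^2$. On this example the limiting bound is tight to within a factor of $8$.

## 6 Conclusion

We have derived the convex and non-convex guarantees of `FedExP` from one lemma. Keeping the mean square of the shifted local gradients cancels client drift and extrapolation error together, which shortens the proof and improves its constants. Like the original theorems, our results concern full-batch gradients and full participation. With sampling, the server step size is correlated with the noise, and that case needs an additional argument.

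# Appendix

## A Proofs

We use the notation $\mathbb E,\mathbf w,\mathbf x,\mathbf g$ of Section 3.1.

### A.1 Proof of Lemma 1

For $0\le k\le\tau$, the update (2) and Cauchy–Schwarz give

$$
\frac1M\sum_{i=1}^M\|\mathbf w-\mathbf w_i^{(t,k)}\|^2
=\frac{\eta_l^2}M\sum_{i=1}^M\Big\|\sum_{j<k}\nabla F_i(\mathbf w_i^{(t,j)})\Big\|^2
\le\eta_l^2k\tau\,\mathbb E\|\mathbf g\|^2 .
$$

Taking $k=\tau$ and using (4) gives the first bound below. Averaging over $0\le k\le\tau-1$ gives the second:

$$
\eta_g^{(t)}\|\bar\Delta^{(t)}\|^2\le\eta_l^2\tau^2\,\mathbb E\|\mathbf g\|^2,
\qquad
\mathbb E\|\mathbf x-\mathbf w\|^2\le\tfrac12\eta_l^2\tau(\tau-1)\,\mathbb E\|\mathbf g\|^2 . \tag{8}
$$

Put $c=\eta_l\tau L+\frac12\eta_l^2\tau(\tau-1)L^2$, so that $c\le\frac25+\frac2{25}<\frac12$. Then

$$
\begin{aligned}
\frac{2\big(\Phi(\mathbf w^{(t+1)})-\Phi(\mathbf w^{(t)})\big)}{\eta_g^{(t)}\eta_l\tau}
&\le-2\langle\nabla\Phi(\mathbf w),\mathbb E\mathbf g\rangle+\frac{L}{\eta_l\tau}\,\eta_g^{(t)}\|\bar\Delta^{(t)}\|^2 &&\text{by (1) and (3)}\\
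&\le-e^{(t)}-\mathbb E\|\mathbf g-\mathbf s_i\|^2+c\,\mathbb E\|\mathbf g\|^2 &&\text{by (6) and (8)}\\
&\le-e^{(t)}+2c\sigma^2 &&\text{by (5) and }2c\le1 .
\end{aligned}
$$

Multiply by $\eta_g^{(t)}/S_T$ and sum over $0\le t\le T-1$. The left side telescopes, and $\Phi(\mathbf w^{(T)})\ge0$ gives (7). $\qquad\blacksquare$

### A.2 Convergence Analysis for Convex Objectives

**Proof of Theorem 1.** Take $\Phi(\mathbf u)=\frac L2\|\mathbf u-\mathbf w^*\|^2$ and $\mathbf s_i=\nabla F_i(\mathbf w^*)$, so that $\mathbb E\|\mathbf s_i\|^2\le\sigma_*^2$. For any $\mathbf z$, we use (1), convexity, and (1) again to get

$$
\begin{aligned}
F_i(\mathbf w)-F_i(\mathbf x)&\le\langle\mathbf g,\mathbf w-\mathbf x\rangle+\tfrac L2\|\mathbf x-\mathbf w\|^2,\\
F_i(\mathbf x)-F_i(\mathbf z)&\le\langle\mathbf g,\mathbf x-\mathbf z\rangle,\\
F_i(\mathbf z)-F_i(\mathbf w^*)&\le\langle\mathbf s_i,\mathbf z-\mathbf w^*\rangle+\tfrac L2\|\mathbf z-\mathbf w^*\|^2 .
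\end{aligned}
$$

Adding these with $\mathbf z=\mathbf w^*+(\mathbf g-\mathbf s_i)/L$ yields

$$
F_i(\mathbf w)-F_i(\mathbf w^*)\le\langle\mathbf g,\mathbf w-\mathbf w^*\rangle-\tfrac1{2L}\|\mathbf g-\mathbf s_i\|^2+\tfrac L2\|\mathbf x-\mathbf w\|^2 .
$$

After we multiply by $2L$ and apply $\mathbb E$, this is (6) with $e^{(t)}=2L\,(F(\mathbf w^{(t)})-F^*)$. Since $F$ is convex, the left side of (7) is at least $2L\,(F(\bar{\mathbf w}^{(T)})-F^*)$. Dividing (7) by $2L$ proves the theorem. $\qquad\blacksquare$

### A.3 Convergence Analysis for Non-Convex Objectives

**Proof of Theorem 2.** Take $\Phi=F-F^*$, which is nonnegative and $L$-smooth, and $\mathbf s_i=\nabla F_i(\mathbf w)-\nabla F(\mathbf w)$. Then $\mathbb E\|\mathbf s_i\|^2\le\sigma_g^2$ and $\mathbb E\mathbf s_i=0$, so

$$
2\langle\nabla F(\mathbf w),\mathbb E\mathbf g\rangle
=2\,\mathbb E\langle\nabla F(\mathbf w),\mathbf g-\mathbf s_i\rangle
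=\|\nabla F(\mathbf w)\|^2+\mathbb E\|\mathbf g-\mathbf s_i\|^2-\mathbb E\|\mathbf g-\nabla F_i(\mathbf w)\|^2 .
$$

Since $\|\mathbf g-\nabla F_i(\mathbf w)\|\le L\|\mathbf x-\mathbf w\|$, condition (6) holds with $e^{(t)}=\|\nabla F(\mathbf w^{(t)})\|^2$. The left side of (7) is at least $\min_{0\le t\le T-1}e^{(t)}$, which proves the theorem. $\qquad\blacksquare$
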